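# How Finely Can Follow-Up Be Cut? A Square-Root Threshold for Subsampling Pseudo-Observations in Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox models with time-dependent terms are fitted by cutting each follow-up period into pseudo-observations, which can make a large cohort unmanageable. Keret and Gorfine (2020) proposed keeping the $n_e$ pseudo-observations that end in failure and optimally subsampling $q\asymp n_e$ of the others. We ask how many intervals, $K$, this procedure tolerates. It has a bias of order $K/q$ with an explicit constant. Unless that constant vanishes, the usual inference breaks down exactly at $K\asymp\sqrt{n_e}$. With a cut at every failure time, as used for time-dependent coefficients, consistency itself fails. For instance, with four optimally sampled pseudo-observations per failure, the estimated hazard ratio of a harmless exposure with prevalence below 11.9% tends to zero. We then show that Prentice-type weighting, with a variance estimator clustered on time intervals, gives valid inference however fast $K$ grows. It attains the optimal subsampling variance whenever $K=o(n_e)$, and this condition cannot be dropped.

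**Keywords:** Case-cohort; Incidental parameters; L-optimal; Pseudo-observations; Rare events; Time-dependent coefficients.

## 1 Introduction

Biobank cohorts combine hundreds of thousands of participants with a few thousand cases of a given disease. Standard software handles a time-dependent term by cutting each participant's follow-up into short pieces, called pseudo-observations or *rows*. A time-dependent coefficient requires a cut at every distinct failure time. In the UK Biobank analysis of Keret and Gorfine (2020), henceforth KG, this produced about 33 million rows for 2,792 failures, even after the failure times were rounded.

KG retain all failures, sample censored units with variance-minimizing probabilities, and weight them inversely. A distinctive part of their proposal is that the sampled units may be rows rather than people. Their Sections 3.2 and 3.4 state that the asymptotic theory carries over to this setting.

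Cutting leaves the full-data partial likelihood unchanged, so it seems harmless. For the subsample, however, $q$ rows spread over $K$ intervals leave only about $q/K$ rows in each riskset. Every riskset then contributes a ratio bias, and these biases do not average out. This paper determines how fine the cutting can be, and what to do when it must be finer.

### 1.1 Related Work

Optimal Cox subsampling has since been developed by Zhang et al. (2024), Agassi et al. (2024) and Han et al. (2026), among others. Yin et al. (2026) subsample non-events at each time point of a longitudinal study. To our knowledge, none of this theory lets the number of rows per individual grow.

The mechanism behind our threshold is familiar elsewhere. It is the bias of self-normalized importance sampling (Agapiou et al., 2017), which also affects sampled softmax (Blanc and Rendle, 2018). Its accumulation produces square-root conditions in simulated likelihood (Lee, 1995) and panel models (Hahn and Newey, 2004). Here the sampled rows are shared between risksets, and both the cuts and the probabilities depend on the outcomes.

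Our remedy weights a case as it would have been weighted as a control, and adds it only at its own failure time. That idea is due to Prentice (1986) and, for unequal probabilities, to Borgan et al. (1995, 2000). With one interval it gives a case-cohort design. With one failure per interval it gives a nested case-control design, for which validity is essentially known (Borgan et al., 1995). Langholz and Thomas (1991) studied the efficiency of some hybrid designs. What we add is a limit theory and a single variance estimator for all growth rates of $K$.

### 1.2 Main Contributions

- We expand the KG estimator for $K\to\infty$ with $K=o(n_e)$, obtaining the threshold and the bias constant (Theorem 1).
- We find the exact limit of its estimating function when follow-up is cut at every failure (Theorem 2). The two-step optimal estimator can then diverge under the null hypothesis (Theorem 3). Thus the extension stated in Section 3.4 of KG does not hold in general.
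- We prove that the reweighted estimator is valid at every growth rate, and has KG's variance whenever $K=o(n_e)$ (Theorems 4 and 5). With a cut at every failure, that variance can be out of reach for every choice of probabilities (Theorem 6).

### 1.3 Paper Outline

Section 2 develops the theory and the proposed estimator. Section 3 treats time-dependent covariates and coefficients. Section 4 evaluates the formulas numerically, and Section 5 discusses limitations.

## 2 Methodology

### 2.1 Notation and Model Formulation

There are $n$ independent and identically distributed individuals. Individual $i$ has baseline information $X_i$ and covariates $Z_i(t)=z(t,X_i)\in\mathbb R^r$. The at-risk process $Y_i(t)$ is the indicator of a left-open, right-closed subinterval of $(0,\tau]$, so delayed entry is allowed. The failure intensity is
$$Y_i(t)\lambda_0(t)\exp\{\beta^{oT}Z_i(t)\}.$$
Let $t_1<\dots<t_{n_e}$ be the observed failure times, and let $i_j$ be the individual failing at $t_j$. The full-data partial-likelihood score is $U$, with root $\hat\beta_{PL}$.

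Follow-up is cut at every $\ell$th failure. Put $K=\lceil n_e/\ell\rceil$, $\tau_0=0$ and $\tau_k=t_{\min(k\ell,n_e)}$. *Block* $k$ is $(\tau_{k-1},\tau_k]$, and $k(j)$ is the block containing $t_j$. Row $(i,k)$ is the part of individual $i$'s follow-up in block $k$. Rows containing no failure time are discarded.

A row is a *failure row* if it ends in that individual's failure, and is *censored* otherwise. It is *complete* if it contains $\ell$ failure times. At most $3n$ rows are incomplete, because of entry, exit or the last block. Covariates are always evaluated at the exact failure times, so $\hat\beta_{PL}$ does not depend on $\ell$.

The KG estimator $\tilde\beta$ uses $q$ censored rows drawn with replacement, with probabilities $p_{ik}$. Each draw has weight $1/(qp_{ik})$ and each failure row has weight 1. It maximizes the weighted partial likelihood, whose score is
$$\tilde U(\beta)=\sum_j\left\{Z_{i_j}(t_j)-\frac{S_w^{(1)}(\beta,t_j)}{S_w^{(0)}(\beta,t_j)}\right\}.$$
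Here $S_w^{(s)}$ is the weighted sum of $e^{\beta^TZ}Z^{\otimes s}$ over the retained rows at risk.

Define
$$\pi_{ji}=\frac{Y_i(t_j)e^{\beta^{oT}Z_i(t_j)}}{\sum_lY_l(t_j)e^{\beta^{oT}Z_l(t_j)}},\qquad 
\xi_{ji}=Z_i(t_j)-\sum_l\pi_{jl}Z_l(t_j),\qquad a_{ik}=\sum_{j:\,k(j)=k}\pi_{ji}\xi_{ji}.$$
The vectors $a_{ik}$ are those from which KG form their optimal probabilities.

Let $(T,X)$ be the failure time and baseline information of an individual, conditional on an observed failure. Write $P_t$ for the law of $X$ given $T=t$, and set
$$Z=z(T,X),\quad \mu(t)=E(Z\mid T=t),\quad \xi=Z-\mu(T),\quad \Sigma=E\xi^{\otimes2},\quad s_0(t)=E\{Y_1(t)e^{\beta^{oT}Z_1(t)}\}.$$

### 2.2 Asymptotic Properties

We use the following assumptions.

**A.1** $X_i$ lies in a compact metric space $\mathcal X$ and is known at time zero. The function $z$ is continuous on $[0,\tau]\times\mathcal X$, and $\lambda_0$ is bounded away from zero and infinity.

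**A.2** Entry and exit times have no atoms in $(0,\tau)$, and $\inf_{0<t\le\tau}EY_1(t)>0$.

**A.3** $\Sigma$ is positive definite.

**A.4** The sequence $\ell=\ell_n$ is deterministic, $\ell/n\to0$, and $q/n_e\to d\in(0,\infty)$ in probability.

**A.5** Put $m=q\ell/n_e$, and let $\mathcal C_j$ be the individuals at risk at $t_j$ whose row in that block is censored. For $i\in\mathcal C_j$, define $g_{ji}$ by
$$qp_{i,k(j)}=m\,g_{ji}\pi_{ji}.$$
With probability tending to one, all $g_{ji}$ lie in a fixed compact subset of $(0,\infty)$. For a positive continuous function $g$ with $Eg(T,X)=1$,
$$n_e^{-1}\sum_j\sum_{i\in\mathcal C_j}\pi_{ji}|g_{ji}-g(t_j,X_i)|\xrightarrow{P}0.$$

Thus $m\sim q/K$ is the average number of draws per riskset, and $g$ is the density of a sampled row relative to a failure. The lower bound in A.5 is the row version of KG's Assumption A.8. Section 2.3 verifies A.5 for the usual designs.

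Below, $E^*$ denotes expectation given the data and any pilot sample. Bounds with an unspecified constant $C$ hold on data events whose probability tends to one. Writing $g=g(T,X)$, let
$$b=E(\xi/g),\qquad \Phi=E(\xi^{\otimes2}/g),\qquad \mathbb V=\Sigma^{-1}+d^{-1}\Sigma^{-1}\Phi\Sigma^{-1}.$$
The matrix $\mathbb V$ is the limit of KG's variance formula applied to rows, normalized per failure.

**Theorem 1.** *Assume A.1–A.5 and $\ell\to\infty$. Then*
$$\tilde\beta-\hat\beta_{PL}=\Sigma^{-1}\left\{\frac{\zeta_n}{\sqrt q}+\frac Kq\,b\right\}+o_P\left(\frac1{\sqrt q}+\frac Kq\right),\tag{1}$$
*where the conditional law of $\zeta_n$ converges in probability to $N(0,\Phi)$. Consequently:*

1. *If $K/\sqrt{n_e}\to\gamma<\infty$, then $\sqrt{n_e}(\tilde\beta-\beta^o)\xrightarrow{D}N(\gamma\Sigma^{-1}b/d,\ \mathbb V)$.*
2. *If $K/\sqrt{n_e}\to\infty$, then $(q/K)(\tilde\beta-\beta^o)\xrightarrow{P}\Sigma^{-1}b$.*

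Two lemmas precede the proof. The first collects standard facts.

**Lemma 1.** *Under A.1–A.4 the following hold, with limits in probability.*

*(i) $n_e/n$ has a positive limit, the largest block length tends to zero, and $C^{-1}\le n\pi_{ji}\le C$ whenever $Y_i(t_j)=1$.*

*(ii) $s_0(t)$ and $P_t$ extend continuously to $[0,\tau]$, the latter in the weak topology. For every continuous $f$,*
$$\max_j\Big|\sum_i\pi_{ji}f(t_j,X_i)-\int f(t_j,x)P_{t_j}(dx)\Big|\to0,\qquad n_e^{-1}\sum_jf(t_j,X_{i_j})\to Ef(T,X).$$

*(iii) Given $t_j$ and the history before it, $i_j=i$ with probability $\pi_{ji}$.*

*(iv) Let $U^\dagger$ be a score of the form $\tilde U$, with any positive riskset weights free of $\beta$. If $U^\dagger(\beta^o)/n_e\to0$ and $-\partial U^\dagger(\beta^o)/n_e\to J\succ0$, then with probability tending to one it has a unique root, and*
$$\beta^\dagger-\beta^o=\{J^{-1}+o_P(1)\}U^\dagger(\beta^o)/n_e.$$

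*Proof of Lemma 1.* The functions $Y(t)f(t,X)$ are products of interval indicators and a bounded equicontinuous family, so the law of large numbers holds uniformly in $t$. With A.2 and the ordinary law of large numbers, this gives (ii) and the assertions about $n_e$ and $\pi_{ji}$. Blocks shrink because each holds a vanishing fraction of the failures, whose limiting density is bounded below. Part (iii) is the defining property of the partial likelihood (Andersen et al., 1993).

For (iv), bounded covariates make $\partial U^\dagger/n_e$ Lipschitz, with a constant independent of the weights. On any sufficiently small sphere around $\beta^o$, the score therefore points inward with probability tending to one. Concavity gives a unique root inside the sphere, and Taylor's formula gives the expansion. ∎

In particular, the martingale central limit theorem gives $n_e^{-1/2}U(\beta^o)\to N(0,\Sigma)$, and (iv) applies to $\hat\beta_{PL}$ with $J=\Sigma$.

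**Lemma 2.** *Suppose $W>0$ and $\|A\|\le CW$, and put $\Delta=\|A\|+|W-1|$. For a constant $C'$ depending only on $C$,*
$$\|A/W\|\le C'\Delta,\qquad \|A/W-A\|\le C'\Delta^2,\qquad \|A/W-A+A(W-1)\|\le C'\Delta^3.$$

*Proof of Lemma 2.* Apply the identity $A/W=A-(A/W)(W-1)$ once, twice and three times. ∎

*Proof of Theorem 1.* For a censored row $\rho=(i,k)$ containing $t_j$, put $u_j(\rho)=1/(mg_{ji})$ and $v_j(\rho)=u_j(\rho)\xi_{ji}$. Set both to zero for other rows. Let $\rho_1,\dots,\rho_q$ be the draws, and define
$$W_j=1+\sum_{l=1}^q\{u_j(\rho_l)-E^*u_j\},\qquad A_j=\sum_{l=1}^q\{v_j(\rho_l)-E^*v_j\}.$$
Because $\sum_i\pi_{ji}=1$ and $\sum_i\pi_{ji}\xi_{ji}=0$, these are exactly the weighted sums of $\pi_{ji}$ and $\pi_{ji}\xi_{ji}$ over the retained rows, including the failure rows. Hence $W_j>0$, $\|A_j\|\le CW_j$, and
$$\tilde U(\beta^o)=U(\beta^o)-\sum_jA_j/W_j.$$
We have $u_j\le C/m$ and $qE^*u_j^2\le C/m$. Rosenthal's inequality gives, for $s\ge2$,
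$$E^*(\|A_j\|+|W_j-1|)^s\le C_sm^{-s/2}.\tag{2}$$
By Lemma 2,
$$\frac{\tilde U(\beta^o)-U(\beta^o)}{n_e}=-\frac1{n_e}\sum_jA_j+Q+O_P(m^{-3/2}),\qquad Q=\frac1{n_e}\sum_jA_j(W_j-1).\tag{3}$$

*The quadratic term.* Independence of the draws gives
$$E^*\{A_j(W_j-1)\}=\frac1m\sum_{i\in\mathcal C_j}\frac{\pi_{ji}\xi_{ji}}{g_{ji}}+O(q^{-1}).$$
The at-risk individuals outside $\mathcal C_j$ have total $\pi_j$-mass at most $C\ell/n$. Since $m/q\to0$, A.5 and Lemma 1 give $mE^*Q\to b$.

For the variance, write $Q=\sum_{l,l'}\kappa(\rho_l,\rho_{l'})$, where $\kappa$ is obtained by centering
$$\kappa_0(\rho,\rho')=n_e^{-1}\sum_jv_j(\rho)u_j(\rho')$$
in both arguments. The kernel $\kappa_0$ is bounded by $C\ell/(n_em^2)=C/(qm)$ and vanishes unless the two rows share a block. A block contains at most $n$ rows, each with $qp_{ik}\le Cm/n$. Two independent draws therefore share a block with probability at most $Cm/q$.

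Centering is an $L^2$ contraction, and off-diagonal terms with different unordered index pairs are uncorrelated. Treating off-diagonal and diagonal terms separately,
$$E^*\|Q-E^*Q\|^2\le \frac{Cq^2}{(qm)^2}\frac mq+\frac{Cq}{(qm)^2}\le\frac{C}{qm}.$$
Thus $Q=b/m+o_P(m^{-1}+q^{-1/2})$.

*The linear term.* For $\rho=(i,k)$, let $\bar a(\rho)=\ell^{-1}\sum_j\xi_{ji}/g_{ji}$, summing over the failure times in the row. These vectors are bounded, and
$$\zeta_n:=-\frac{\sqrt q}{n_e}\sum_jA_j=-\frac1{\sqrt q}\sum_l\{\bar a(\rho_l)-E^*\bar a\}.$$
Since $p_{ik}\bar a(i,k)=a_{ik}/n_e$, we have $E^*\bar a=O(\ell/n)$ and
$$E^*\bar a^{\otimes2}=n_e^{-1}\sum_j\sum_{i\in\mathcal C_j}\pi_{ji}\xi_{ji}\,\bar a(i,k(j))^T.\tag{4}$$
Incomplete rows contribute $O(\ell/n)$ to (4). Within complete rows, Lemma 1 shows that $g_{j'i}/g_{ji}=\pi_{ji}/\pi_{j'i}\to1$ and $\xi_{j'i}-\xi_{ji}\to0$ uniformly. So $\bar a(i,k(j))=\xi_{ji}/g_{ji}+o_P(1)$ there, and (4) tends to $\Phi$. The Lindeberg theorem gives the conditional limit of $\zeta_n$.

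*The estimator.* Apply (2) and the first bound of Lemma 2 also with $\xi_{ji}^{\otimes2}-\sum_l\pi_{jl}\xi_{jl}^{\otimes2}$ in place of $\xi_{ji}$. Each weighted riskset covariance then differs from its full-data version by $O(m^{-1/2})$ in conditional mean. Hence $-\partial\tilde U(\beta^o)/n_e\to\Sigma$, and (1) follows from (3) and Lemma 1(iv).

The conditional limit of $\zeta_n$ is nonrandom, so $\zeta_n$ is asymptotically independent of $n_e^{-1/2}U(\beta^o)$. Both consequences follow. ∎

We next take $\ell=1$, where risksets retain only a bounded number of rows on average. For fixed $m$, and given $(T,X)$, let $\Pi$ be a Poisson process on $\mathcal X$ with intensity $mg(T,x)P_T(dx)$. Put
$$W=\sum_{x\in\Pi}\frac1{mg(T,x)}.$$
For a nonempty configuration $S$, let $\bar z(S,\beta)$ be the mean of $z(T,x)$ over $x\in S$, with weights $e^{(\beta-\beta^o)^Tz(T,x)}/g(T,x)$.

**Theorem 2.** *Assume A.1–A.5 and $\ell=1$, and take $m=d$ in the definition of $\Pi$. For every $\beta$,*
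$$\tilde U(\beta)/n_e\xrightarrow{P}\Psi(\beta):=E\big[\{Z-\bar z(\Pi,\beta)\}I(\Pi\neq\emptyset)\big].$$
*Moreover,*
$$\Psi(\beta^o)=-E\,\mathrm{Cov}\{Z,\vartheta_T(g)\mid T\},\qquad \vartheta_t(y)=E\left\{\frac1{W+1/(dy)}\,\Big|\,T=t\right\},\tag{5}$$
*and $\vartheta_t$ is strictly increasing. If $\Psi(\beta^o)\ne0$, then with probability tending to one a fixed neighbourhood of $\beta^o$ contains no root of $\tilde U$.*

**Lemma 3.** *(i) For bounded measurable $f$, which may also depend on $T$,*
$$E\{f(X,\Pi+\delta_X)\mid T\}=E\Big\{\sum_{x\in\Pi}\frac{f(x,\Pi)}{mg(T,x)}\,\Big|\,T\Big\}.$$
*Given $T$ and $S=\Pi+\delta_X$, the point $X$ is distributed on $S$ with probabilities proportional to $1/g(T,x)$.*

*(ii) Let $F(t,x,S)$ be bounded, and continuous in $t$, $x$ and the points of $S$ for each size of $S$. Its expectation under a Poisson process of intensity $\nu$ is uniformly continuous in $(t,x,\nu)$, over measures of bounded mass with the weak topology.*

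*Proof of Lemma 3.* The identity is the Mecke equation (Last and Penrose, 2017, Theorem 4.1). Its right side is unchanged when $f(\cdot,S)$ is replaced by its $1/g$-weighted mean over $S$, which gives the conditional law. For (ii), the expectation is the series $e^{-\nu(\mathcal X)}\sum_s\int F\,d\nu^{\otimes s}/s!$. Its terms are continuous and it converges uniformly on a compact set. ∎

*Proof of Theorem 2.* Changing one draw changes at most two bounded terms of $\tilde U(\beta)$. By the Efron–Stein inequality its conditional variance is $O(q)$, so it suffices to find its conditional mean.

The draws in riskset $j$ form a binomial process with success probability $O(1/q)$. This is within $O(1/q)$ in total variation of a Poisson process with intensities $mg_{ji}\pi_{ji}$. If there is no draw, the $j$th term is zero. Otherwise the failure row has relative weight $O(1/n)$, and removing it from the ratio costs $O(1/n)$.

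Replacing $g_{ji}$ by $g(t_j,X_i)$, in both intensities and weights, changes the expected term by at most $C\sum_{i\in\mathcal C_j}\pi_{ji}|g_{ji}-g(t_j,X_i)|$. These errors average to zero by A.5. Lemmas 1(ii) and 3(ii) now give the limit $\Psi$.

Given $T$, the vector $\xi$ is centered and independent of $\Pi$. Lemma 3(i) therefore yields
$$\Psi(\beta^o)=-E\sum_{x\in\Pi}\frac{z(T,x)-\mu(T)}{d\,g(T,x)\,W}=-E\{\xi\,\vartheta_T(g)\},$$
which is (5). Monotonicity of $\vartheta_t$ is immediate. The last assertion holds because $\tilde U/n_e$ has a deterministic Lipschitz constant. ∎

### 2.3 Optimal Sampling Probabilities

Suppose $p_{ik}\propto h_{ik}$, with the $h_{ik}$ bounded away from zero and infinity. Suppose also that $h_{ik}-h(\tau_k,X_i)\to0$ in probability, uniformly over complete rows, for a positive continuous $h$. Incomplete rows are a vanishing fraction of all rows. Lemma 1 then gives A.5 with
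$$g(t,x)\propto h(t,x)s_0(t)e^{-\beta^{oT}z(t,x)}.\tag{6}$$

Uniform sampling has $h=1$. The optimal rules, with a floor $\varepsilon>0$, have
$$h_{ik}=\max\{n\|Ba_{ik}\|/\ell,\ \varepsilon\},$$
where $B=I$ for L-optimality and $B$ is a consistent estimate of $\Sigma^{-1}$ for A-optimality. On complete rows,
$$na_{ik}/\ell-e^{\beta^{oT}Z_i(\tau_k)}\{Z_i(\tau_k)-\mu(\tau_k)\}/s_0(\tau_k)\to0$$
uniformly. These rules thus satisfy A.5, also when $a_{ik}$ is evaluated at a consistent pilot estimate.

If the floor is inactive in the limit, or as $\varepsilon\downarrow0$, we have $g=\|B\xi\|/E\|B\xi\|$. With $0/0=0$,
$$Bb=E\|B\xi\|\;E\frac{B\xi}{\|B\xi\|},\qquad \operatorname{tr}(B\Phi B^T)=(E\|B\xi\|)^2.\tag{7}$$
The bias of optimal sampling is therefore governed by skewness, measured by a mean spatial sign. On the scale of the chosen criterion, (1) gives
$$\frac{\text{squared bias}}{\text{subsampling variance}}=\frac{K^2}{q}\left\|E\frac{B\xi}{\|B\xi\|}\right\|^2\le\frac{K^2}q$$
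for the leading terms. The quantity $K^2/q$ can be checked before any model is fitted.

**Theorem 3.** *Assume A.1–A.4 and $\ell=1$.*

*(i) Uniform sampling is inconsistent whenever $\beta^o\neq0$, for every $d$.*

*(ii) Let $Z_i(t)=X_i$ be binary with prevalence $f\in(0,1/2)$, independent of entry and censoring, and let $\beta^o=0$. Consider KG's two-step estimator, with a uniform pilot of size proportional to $n_e$ and either optimality criterion, without a floor. If*
$$f\le\frac1{1+e^{d/2}},\tag{8}$$
*it tends to $-\infty$ in probability. Otherwise it tends to a finite, strictly negative limit.*

*Proof of Theorem 3.* (i) By (6), $g$ is strictly decreasing in $\beta^{oT}z$ at each time. By (5) and A.3, $\beta^{oT}\Psi(\beta^o)>0$.

(ii) In both steps, $\tilde U$ is nonincreasing. Its limit $\Psi$ is strictly decreasing, because $\Pi$ contains both covariate values with positive probability. In the pilot step $g$ depends only on time, so (5) gives $\Psi(0)=0$ and the pilot is consistent.

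The second step then satisfies A.5 with $g=|x-f|/\{2f(1-f)\}$. The numbers $M_0,M_1$ of unexposed and exposed points of $\Pi$ are independent Poisson variables with mean $d/2$. Hence
$$\Psi(\beta)=f(1-e^{-d})-E\left[\frac{fe^\beta M_1}{fe^\beta M_1+(1-f)M_0};\ M_0+M_1>0\right].$$
Since $g$ is larger at $x=1$, (5) gives $\Psi(0)<0$. Also
$$\Psi(-\infty)=(1-e^{-d/2})\{f(1+e^{-d/2})-e^{-d/2}\},$$
which is nonpositive exactly under (8). In that case $\Psi(\beta)<0$ for all finite $\beta$. Otherwise $\Psi$ has a unique root, and it is negative. Monotonicity of $\tilde U$ gives both conclusions. ∎

In (ii), the uniform pilot is consistent, and it is the optimization step that destroys consistency.

### 2.4 Reweighting the Failures: The Proposed Approach

Let $h_n$ be a positive function, either fixed in advance or estimated from a set-aside pilot cohort on which we condition. Assume that it converges uniformly to
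$$h(t,x)=g(t,x)e^{\beta^{oT}z(t,x)}/s_0(t)$$
for some positive continuous $g$ with $Eg=1$. The limit need not be an optimal design. From now on $m=d\ell$.

**Step 1.** Put $G_{ik}=(m/n)h_n(\tau_{k-1},X_i)$. Independently for every row, *including failure rows*, draw $R_{ik}\sim\mathrm{Poisson}(G_{ik})$ copies. Mark all copies as censored.

**Step 2.** Add each failure $i_j$ as an event that is at risk only at $t_j$. Give every retained row, including these events, the riskset weight $1/G_{ik}$.

Step 1 retains $\{d+o_P(1)\}n_e$ rows. In `coxph`, the weights are entered as offsets $-\log G_{ik}$. Denote the resulting score by $\check U$ and its root by $\check\beta$.

For fixed $\ell$, let $\psi=Z-\bar z(\Pi+\delta_X,\beta^o)$. Define $\psi'$ with the same $(T,\Pi)$ and an independent draw $X'$ from $P_T$. Set
$$J=E\psi^{\otimes2},\qquad \Omega=J+(\ell-1)E(\psi\psi'^T).$$

**Theorem 4.** *Under A.1–A.3 and $\ell/n\to0$:*

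*(i) $E\check U(\beta^o)=0$ for every $n$.*

*(ii) If $\ell\to\infty$, however slowly, then $\sqrt{n_e}(\check\beta-\beta^o)\xrightarrow{D}N(0,\mathbb V)$.*

*(iii) If $\ell$ is fixed, then $\Omega\succeq J\succ0$ and $\sqrt{n_e}(\check\beta-\beta^o)\xrightarrow{D}N(0,J^{-1}\Omega J^{-1})$.*

*Proof of Theorem 4.* At failure $j$, suppress the block index and put
$$u_{ji}=\pi_{ji}/G_i,\qquad W_j=\sum_iR_iu_{ji},\qquad A_j=\sum_iR_iu_{ji}\xi_{ji}.$$
If individual $i$ fails, the score contribution is
$$\psi_j(i)=\xi_{ji}-\frac{A_j+u_{ji}\xi_{ji}}{W_j+u_{ji}}.$$
Let $\bar\psi_j(i)=E^*\psi_j(i)$. With $e_i$ the $i$th unit vector, the Poisson identity $G_iE^*F(R+e_i)=E^*\{R_iF(R)\}$ gives
$$\sum_i\pi_{ji}\bar\psi_j(i)=E^*\Big[I(W_j>0)\sum_iR_iu_{ji}(\xi_{ji}-A_j/W_j)\Big]=0.\tag{9}$$
The bounded function $\bar\psi_j$ depends only on $t_j$ and the history before it. By Lemma 1(iii), the $\bar\psi_j(i_j)$ are martingale differences, taken as zero for $n_e<j\le n$.

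Write the score of block $k$ at $\beta^o$ as $\check U_k=M_k+D_k$, where $M_k=\sum_{k(j)=k}\bar\psi_j(i_j)$. Given the data, the $D_k$ are independent and centered. This proves (i).

(ii) Define $g_{ji}$ by $G_{i,k(j)}=mg_{ji}\pi_{ji}$, so that $g_{ji}-g(t_j,X_i)\to0$ uniformly. The pair $(A_j,W_j)$ has conditional mean $(0,1)$, and its cumulants of order $s\ge2$ are $O(m^{1-s})$. Hence (2) holds. Applying Lemma 2 after adding the case gives
$$\psi_j(i)=\xi_{ji}-A_j+r_j(i),\qquad E^*\|r_j(i)\|^4\le Cm^{-4}.\tag{10}$$
The martingale $\sum_kM_k-U(\beta^o)$ thus has predictable variation $O_P(n_e/m^2)$ and is $o_P(\sqrt{n_e})$. Here (9) is essential, since termwise bounds would give only $O_P(n_e/m)$.

By independence across blocks, $\sum_jr_j(i_j)$ has conditional variance $O(K\ell^2/m^2)=o(n_e)$. Therefore
$$\sum_kD_k=-\sum_{i,k}(R_{ik}-G_{ik})\frac{a_{ik}}{G_{ik}}+o_P(\sqrt{n_e}),$$
with the error negligible also in conditional $L^2$. The coefficients $a_{ik}/G_{ik}=\bar a(i,k)/d$ are bounded. As in (4), the Poisson sum has covariance $n_e\{\Phi/d+o_P(1)\}$. Its higher cumulants are $O(n_e)$, so it is conditionally asymptotically normal.

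It follows that $n_e^{-1/2}\check U(\beta^o)\to N(0,\Sigma+\Phi/d)$. As in Theorem 1, $-\partial\check U(\beta^o)/n_e\to\Sigma$, and Lemma 1(iv) applies.

(iii) Lemmas 1(ii) and 3(ii) give
$$n_e^{-1}\sum_j\bar\psi_j(i_j)^{\otimes2}\to\Omega_1:=E\{E(\psi\mid T,X)^{\otimes2}\}.$$
Thus $n_e^{-1/2}\sum_kM_k\to N(0,\Omega_1)$.

The expected number of sampled incomplete rows is $O(1)$. So, apart from an expected $O(1)$ blocks, all failures in a block share the same sampled rows. Let $\Gamma(t;x,x')$ be the covariance of $\psi$ and $\psi'$ given $(T,X,X')=(t,x,x')$. By Lemma 3(ii), applied with the pair $(x,x')$, it is continuous and
$$\sum_kE^*D_k^{\otimes2}=\sum_k\sum_{k(j)=k(j')=k}\Gamma(\tau_{k-1};X_{i_j},X_{i_{j'}})+o_P(n_e).$$
In the terms with $j\ne j'$, replace first the later and then the earlier case by its average under Lemma 1(iii). The errors are sums of bounded martingale differences, hence $o_P(n_e)$. By Lemma 1(ii),
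$$n_e^{-1}\sum_kE^*D_k^{\otimes2}\to\Omega_2:=E\Gamma(T;X,X)+(\ell-1)E\Gamma(T;X,X').$$
Lemma 3(i) gives $E(\psi\mid T)=0$, so $\Omega_1+\Omega_2=\Omega$. The conditional Lindeberg theorem for the bounded $D_k$ now yields $n_e^{-1/2}\check U(\beta^o)\to N(0,\Omega)$.

Conditional independence and Lemma 3(ii) also show that $-\partial\check U(\beta^o)/n_e$ tends to the expected weighted covariance of $z$ over $\Pi+\delta_X$. This equals $J$ by Lemma 3(i). When $\Pi$ is a single point $x$, $\psi$ is a positive multiple of $Z-z(T,x)$, so A.3 and $g>0$ give $J\succ0$. Finally,
$$E(\psi\psi'^T)=E\{E(\psi\mid T,\Pi)^{\otimes2}\}\succeq0.$$
Lemma 1(iv) completes the proof. ∎

By (ii), KG's optimal probabilities keep their optimality throughout $K=o(n_e)$ once the failures are reweighted, up to the arbitrarily small effect of the floor.

### 2.5 Variance Estimation

The analyst need not decide which part of Theorem 4 applies. With $\hat H=-\partial\check U(\check\beta)$, define
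$$\hat V=\hat H^{-1}\Big\{\sum_{k=1}^K\check U_k(\check\beta)^{\otimes2}\Big\}\hat H^{-1}.$$
This is the sandwich estimator with time blocks as clusters. It uses only the subsample.

**Theorem 5.** *Under the assumptions of Theorem 4, $\hat V^{-1/2}(\check\beta-\beta^o)\xrightarrow{D}N(0,I)$ for every sequence $1\le\ell=o(n)$.*

*Proof of Theorem 5.* By passing to subsequences, assume that $\ell$ is fixed or tends to infinity. In either case $E^*\|D_k\|^4\le C\ell^2$, by boundedness or by (2) and (10). Consider
$$\sum_kM_k^{\otimes2}-\sum_j\bar\psi_j(i_j)^{\otimes2},\qquad \sum_k(D_k^{\otimes2}-E^*D_k^{\otimes2}),\qquad \sum_kM_kD_k^T.$$
The first is a martingale in $j$ whose increments have second moments $O(\ell)$. The other two are sums of conditionally independent centered terms, with conditional second moments at most $CK\ell^2$ and $C\ell\sum_k\|M_k\|^2$. Each is therefore $O_P(\sqrt{n\ell})=o_P(n)$.

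Hence $n_e^{-1}\sum_k\check U_k(\beta^o)^{\otimes2}$ converges to the limiting score covariance in Theorem 4. Replacing $\beta^o$ by $\check\beta$ has no effect in the limit, since
$$\sum_k\|\check U_k(\check\beta)-\check U_k(\beta^o)\|^2\le CK\ell^2\|\check\beta-\beta^o\|^2=O_P(\ell).$$
The normalized Hessian also converges, and Slutsky's theorem finishes the proof. ∎

## 3 Cox Model Refinements

### 3.1 Time-Dependent Covariates

KG suggest that sampling pieces can help when contributions from different parts of a follow-up period cancel. At a fixed number of draws, their variance criterion says otherwise.

**Proposition 1.** *For any dataset and fixed $q$, further cutting cannot decrease the minimized A- or L-criterion.*

*Proof.* Up to a positive factor and an additive term free of the cuts, the minimum is $s^2-\|v\|^2$, where $s=\sum\|Ba\|$ and $v=\sum Ba$ over censored rows. Splitting a censored row preserves $v$ and cannot decrease $s$. Splitting a failure row adds a censored row with some vector $w=Ba$. This changes the criterion by $2(s\|w\|-v^Tw)\ge0$. ∎

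Any advantage of sampling pieces thus comes from their lower cost per draw.

### 3.2 Time-Dependent Coefficients

Here $\ell=1$ unless times are coarsened. In the setting of Theorem 3(ii), take $z(t,x)=(x,x\varphi(t))^T$, with $\varphi$ continuous and nonconstant. Under either optimal rule, evaluated at the true parameter, $g$ is $|x-f|$ times a positive function of $t$. By (5), the first coordinate of $\Psi(0)$ is negative. The KG estimator is therefore inconsistent in this time-dependent coefficient model, for every $d$.

The proposed estimator remains valid, with asymptotic variance $J^{-1}$. The next result shows that it pays for the fine cutting.

**Theorem 6.** *Let $\ell=1$ and suppose that the law of $\xi$ given $T=t$ does not depend on $t$. For every admissible $g$ and nonsingular $B$,*
$$\operatorname{tr}(B\Sigma J^{-1}\Sigma B^T)\ \ge\ \frac{v}{1-\delta}\ >\ v\Big(1+\frac cd\Big)=\inf_g\operatorname{tr}(B\Sigma\mathbb V\Sigma B^T),$$
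*where*
$$v=E\|B\xi\|^2,\qquad c=(E\|B\xi\|)^2/v,\qquad \delta=(1-c)e^{-d}+c(1-e^{-d})/d.$$

*Proof of Theorem 6.* The last equality follows from the Cauchy–Schwarz inequality and (7). Replacing $\xi$ by $B\xi$, assume $B=I$. Let $S=\Pi+\delta_X$ and $\bar\xi=E(\xi\mid T,S)$. Lemma 3(i) gives $\psi=\xi-\bar\xi$, so $\operatorname{tr}J=v-E\|\bar\xi\|^2$.

Condition on $T$ and $|\Pi|=s$. If $s=0$, then $E\|\bar\xi\|^2=v$. If $s\ge1$, sum the spatial signs of $z(T,x)-\mu(T)$ over $x\in S$, and let $F$ be this sum minus its mean. The $s+1$ points are independent, so
$$E\|F\|^2\le s+1,\qquad E(\bar\xi^TF)=E(\xi^TF)=E\|\xi\|.$$
Hence $E\|\bar\xi\|^2\ge cv/(s+1)$.

Given $T$, the size $|\Pi|$ is Poisson with a mean $d_T$ satisfying $Ed_T=d$. Averaging and using convexity,
$$E\|\bar\xi\|^2\ge vE\left\{(1-c)e^{-d_T}+c\,\frac{1-e^{-d_T}}{d_T}\right\}\ge v\delta.$$
The inequality $\operatorname{tr}(\Sigma J^{-1}\Sigma)\ge(\operatorname{tr}\Sigma)^2/\operatorname{tr}J$ gives the first bound. Finally, $\delta>e^{-d}$ and $d\delta\ge c(1-e^{-d})$. Therefore $(c+d)\delta>c$, which is the strict inequality. ∎

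## 4 Numerical Results

The numbers here are evaluations of the formulas above, not simulations. With a cut at every failure, (8) gives the following critical prevalences.

| Sampled rows per failure, $d$ | 1 | 2 | 3 | 4 | 15 |
|---|---|---|---|---|---|
| Prevalence below which the estimate diverges | 37.8% | 26.9% | 18.2% | 11.9% | 0.055% |

For the same null binary exposure and coarser cuts, (1) and (7) give the leading terms
$$\text{bias}=-2(1-2f)\frac Kq,\qquad \text{variance}=\frac1{n_e}\left\{\frac1{f(1-f)}+\frac4d\right\}.$$
Take $n_e=2792$, $K=400$ and $f=0.2$. For $d=4$, the bias is $-0.043$ against a standard error of $0.051$. The normal approximation then puts the size of a nominal 5% test near 13%. For $d=15$, the figures are $-0.011$, $0.048$ and 5.6%. KG rounded their failure times and used $d\ge15$ in their time-dependent analysis, so these results do not imply that its conclusions were materially affected.

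## 5 Discussion and Future Research

Cutting follow-up has two critical scales. At $K\asymp\sqrt{n_e}$, inverse-probability subsampling of rows acquires a bias comparable to its standard error, and reweighting the failures removes it. At $K\asymp n_e$, the reweighted estimator remains valid, but its variance changes.

Several questions remain open.

- The theory covers cuts at equally spaced failure ranks. Individual visit schedules and tied failure times need separate treatment.
- Theorem 1 assumes a floor on the probabilities, as KG do, and Theorem 4 assumes an independent pilot. It would be useful to remove both conditions.
- For fixed $\ell$, Theorem 4 gives the variance of every admissible design, but we have not found the design that minimizes it.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.

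Agassi, T., Keret, N. and Gorfine, M. (2024). Mastering rare event analysis: optimal subsample size in logistic and Cox regressions. Preprint.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Blanc, G. and Rendle, S. (2018). Adaptive sampled softmax with kernel based sampling. *ICML*.

Borgan, Ø., Goldstein, L. and Langholz, B. (1995). Methods for the analysis of sampled cohort data in the Cox proportional hazards model. *Annals of Statistics* 23.

Borgan, Ø., Langholz, B., Samuelsen, S. O., Goldstein, L. and Pogoda, J. (2000). Exposure stratified case-cohort designs. *Lifetime Data Analysis* 6.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

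Keret, N. and Gorfine, M. (2020). Optimal Cox regression subsampling procedure with rare events. arXiv:2012.02122.

Langholz, B. and Thomas, D. C. (1991). Efficiency of cohort sampling designs: some surprising results. *Biometrics* 47.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, L.-F. (1995). Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory* 11.

Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika* 73.

Yin, X., Mitra, A., Zhou, Y., Chen, K. and Yu, H. (2026). Scalable counterfactual risk estimation for rare events in longitudinal data. arXiv:2606.01539.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *Journal of Computational and Graphical Statistics* 33.
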